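# Sample and Computational Complexity of Tuning Quasi-Dynamic Traffic Light Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is, in the worst case, to tune the two queue thresholds of the quasi-dynamic controller of Fleck and Cassandras. The setting is one fluid intersection with unit saturation rate, GREEN times between 10 and 30, thresholds in $[1,15]$, and arbitrary time-varying arrival rates in $[a,1/2]$, where $a$ is small. For small $\varepsilon$ and a horizon $T$ of order at least $1/\varepsilon$, we show that $\Theta(T\log(1/a)/\varepsilon^2)$ sample paths are necessary and sufficient to find $\varepsilon$-optimal thresholds. If $a=0$, no finite number suffices. Every choice of thresholds is within a factor $30/a$ of optimal, and we show that improving this factor by more than a constant is NP-hard, even for a single known traffic trace.

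## 1. Introduction

A traffic light controller with few parameters is attractive because it should be easy to tune from data. This expectation underlies the use of Infinitesimal Perturbation Analysis (IPA) for Traffic Light Control (TLC). Panayiotou et al. (2005) estimated cost gradients on line from a fluid model of an intersection. Geng and Cassandras (2013) introduced a quasi-dynamic controller, which observes only whether each queue exceeds a threshold, and tuned its cycle lengths. Fleck and Cassandras (2014) fixed the cycle lengths and tuned the two thresholds. Their method uses one sample path per gradient step, takes time linear in the number of events per step, and assumes no traffic model. Fleck et al. (2016) tuned both kinds of parameters, and Chen and Cassandras (2024) treated networks. These papers derive estimators and test them by simulation. To our knowledge, the data and computation needed to reach a near-optimal threshold have not been determined.

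The closest results concern inventory control. For arbitrarily dependent demand over $T$ periods, Xie et al. (2024) show that $O(1/\varepsilon^2)$ trajectories suffice to learn base-stock policies, and $O(\log T/\varepsilon^2)$ suffice for two-threshold $(s,S)$ policies. Their lower bound for the latter class is also at most logarithmic in $T$. General upper bounds for policy search, such as those of Ng and Jordan (2000), grow polynomially with the horizon. On the computational side, Papadimitriou and Tsitsiklis (1999) proved that queueing control is intractable when the network is part of the input.

We show that one intersection with two thresholds already has sample complexity linear in $T$, and we find its exact order in $T$, $\varepsilon$ and the smallest arrival rate $a$ (Theorem 1). For small $a$, a method with too few sample paths guarantees no more, up to a constant factor, than an arbitrary choice of thresholds (Theorem 2). Unless P = NP, the same holds for a polynomial-time method that knows the traffic exactly (Theorem 3). The sample cost is Lipschitz in our setting, as IPA requires, and the bounds do not depend on how gradients are estimated.

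The reason is that the arrival rates near switching instants can make the intersection apply any prescribed sequence of Lipschitz maps to its own threshold, and so read the threshold's digits. Digit extraction is borrowed from lower bounds for neural networks (Bartlett et al., 1998; Koiran and Sontag, 1998), and chaos in switched flow systems goes back to Chase et al. (1993). What is new is its realization by this controller, in a form that makes the global optimum hard to find.

Section 2 specifies the model. Section 3 analyzes its sample paths and constructs the traffic that we need. Section 4 proves the three theorems.

## 2. Problem Formulation

Road $n=1,2$ has queue content $x_n(t)$ and arrival rate $\alpha_n(t)\le 1/2$, and $\bar n$ denotes the other road. Under RED, $\dot x_n=\alpha_n$. Under GREEN, $\dot x_n=\alpha_n-1$ until the queue empties, after which it stays empty. Initially both queues are empty and road 1 turns GREEN.

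Given thresholds $\mathbf s=(s_1,s_2)\in\mathcal S=[1,15]^2$, a GREEN phase of road $n$ that starts at $\sigma$ ends at

$$\sigma^+=\min\{\sigma+30,\ \max\{\sigma+10,\ t',\ t''\}\},\tag{1}$$

where

$$t'=\inf\{t\ge\sigma: x_n(t)<s_n\},\qquad t''=\inf\{t\ge\sigma: x_{\bar n}(t)\ge s_{\bar n}\}$$

are computed as if the light did not change. Both queues are monotone within a phase, so (1) expresses Rules 1–4 of Fleck and Cassandras (2014). The saturation rate 1, the limits 10 and 30, and the unit weights below are those of their first set of simulations.

A *trace* is a pair of piecewise continuous arrival rate functions on $[0,T]$. Let $\Omega_a$ be the set of traces with $a\le\alpha_n(t)\le1/2$. For a distribution on $\Omega_a$, the sample cost and the performance metric are

$$L(\mathbf s)=\frac1T\int_0^T\big(x_1(t)+x_2(t)\big)\,dt,\qquad J(\mathbf s)=E[L(\mathbf s)].$$

A *method* is a possibly randomized rule that maps $N$ independent, completely observed traces to a point $\hat{\mathbf s}\in\mathcal S$. It may replay the traces under any thresholds, at no charge. In particular, $N$ steps of an IPA iteration projected onto $\mathcal S$ form a method. Let $N^*(\varepsilon,T,a)$ be the least $N$ for which some method achieves

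$$E[J(\hat{\mathbf s})]-\inf_{\mathcal S}J\le\varepsilon$$

for every distribution on $\Omega_a$.

Unless stated otherwise, $0<a\le1/100$. All constants implied by $O(\cdot)$ are absolute. We write $[u]=\max\{-1,\min\{1,u\}\}$.

## 3. Sample Path Analysis

We begin with bounds that hold for all traces.

**Lemma 1.** *For a trace in $\Omega_a$ with $T\ge60$ and for $\mathbf s,\tilde{\mathbf s}\in\mathcal S$, we have $x_n(t)\le30$, $\;2a\le L(\mathbf s)\le60$, and*

$$|L(\mathbf s)-L(\tilde{\mathbf s})|\le4(4/a)^{T/10}\,\|\mathbf s-\tilde{\mathbf s}\|_\infty .$$

**Proof.** 1. *Range.* Suppose $x_n(r)=s_n$ and $x_n>s_n$ on $(r,t]$. Each GREEN phase of road $n$ inside this interval lasts 30, and each RED phase lasts at most 30. RED time therefore exceeds GREEN time by at most 30. As $\alpha_n\le1/2$, we get $x_n(t)\le s_n+15\le30$.

In a complete phase of length $G\ge10$, the RED queue has integral at least $aG^2/2\ge5aG$. Complete phases cover at least half of $[0,T]$, so $L\ge2a$.

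2. *Switching times.* Let $D_j$ be the largest of $\|\mathbf s-\tilde{\mathbf s}\|_\infty$, the difference between the $j$th switching times of the two runs, and the differences between their queue contents at those times. Let $A_n$ be the cumulative arrivals, extended to $\mathbb R$ with slope $a$, and put $B_n(t)=t-A_n(t)$. In (1),

$$t'=\max\{\sigma,\ B_n^{-1}(B_n(\sigma)+x_n(\sigma)-s_n)\},$$

$$t''=\max\{\sigma,\ A_{\bar n}^{-1}(A_{\bar n}(\sigma)+s_{\bar n}-x_{\bar n}(\sigma))\}.$$

The two inverses have Lipschitz constants $2$ and $1/a$. Hence the next switching times differ by at most $3D_j/a$, and the next queue contents by at most $2D_j+3D_j/a$. It follows that $D_j\le(4/a)^j\|\mathbf s-\tilde{\mathbf s}\|_\infty$.

3. *Cost.* The lights of the two runs differ on a set of measure at most $\sum_{j\le T/10}D_j$. The reflection formula

$$x_n(t)=\max_{0\le r\le t}\int_r^t\big(\alpha_n-\mathbf 1[\text{road }n\text{ is GREEN}]\big)$$

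shows that each queue differs by at most this measure. $\blacksquare$

Thus every $\mathbf s\in\mathcal S$ has cost within a factor $30/a$ of the optimum.

We build traces by concatenating *segments*, each described in its own time starting from 0. The *cost of a segment* is the integral of $x_1+x_2$ over it. A state is *ready* if road 1 has been GREEN for a time $z\in[0,2]$, $x_1<1$, and $x_2=az$. The initial state is ready. The bound $x_n\le30$ holds from any ready state, so an interval of bounded length has cost $O(1)$.

### 3.1 Offsets and Their Cost

Let $\beta=1/40$. The *light pattern anchored at $e$* has $\alpha_2=a$ and

$$\alpha_1(t)=\begin{cases}a&\text{if }(t-e)\bmod60\in[0,30),\\ \beta&\text{otherwise.}\end{cases}$$

Suppose that this pattern is in force from some switch onward, that the road turning RED is then empty, and that the other road holds at most 15. The RED road collects at most $30\beta<1$. For every $\mathbf s\in\mathcal S$, the phase therefore lasts 30 and empties the GREEN road. By induction all later phases do the same, and after one phase the queues are 60-periodic.

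We say that the light *settles with offset $\varphi$* if road 1 then turns RED at the times $e+\varphi$ modulo 60. Let $\Psi(\varphi)$ be the resulting mean of $x_1+x_2$, which does not depend on $\mathbf s$. If $|\varphi|\le1$, the periodic state at the times $e+31$ modulo 60 is ready, with $z=1-\varphi$. A new segment can start there.

**Lemma 2.** *The function $\Psi$ has the following properties.*

*(i) It is 1-Lipschitz, and $\Psi(0)\le16a$.*

*(ii) $\Psi(\varphi)\ge\Psi(0)+\varphi^2/8000$ for $|\varphi|\le30$.*

*(iii) It is concave on $[-11,-9]$, and $\Psi(-11)-\Psi(-9)\ge1/100$.*

**Proof.** The contribution of road 2 does not depend on $\varphi$. At time $r\in[0,60]$ after turning RED, road 1 holds

$$X_\varphi(r)=\Big(\int_0^r\alpha_1(e+\varphi+t)\,dt-(r-30)^+\Big)^+ .$$

(i) This expression is $(\beta-a)$-Lipschitz in $\varphi$. At $\varphi=0$, each road costs at most $450a+(30a)^2/(2(1-\beta))$ per period.

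(ii) In any interval of length $r\le60$, the rate equals $\beta$ for a time at least $(r-30)^+$, with equality for the interval starting at $e$. Hence $X_\varphi\ge X_0$ pointwise. Moreover,

$$\int_0^{30}X_\varphi(r)\,dr=\int_0^{30}(30-t)\,\alpha_1(e+\varphi+t)\,dt,$$

and the rate in this integral equals $\beta$ on a set of measure $|\varphi|$. So $60(\Psi(\varphi)-\Psi(0))\ge(\beta-a)\varphi^2/2$, and $\beta-a\ge3/200$.

(iii) For $\varphi=-\xi$ with $\xi\in[9,11]$, road 1 empties before its rate returns to $\beta$. Therefore

$$60\Psi(-\xi)=\text{const}+(\beta-a)\Big(30\xi-\frac{\xi^2}2\Big)+\frac{(30a+(\beta-a)\xi)^2}{2(1-a)} .$$

This is concave because $\beta<1$, and it increases by at least $40(\beta-a)$ from $\xi=9$ to $\xi=11$. $\blacksquare$

### 3.2 Test Segments

Set

$$\mathbf s^*=(4,9),\qquad \delta=\mathbf s-\mathbf s^*,\qquad \mathcal B=\{\mathbf s:\|\delta\|_\infty\le1/20\}.$$

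Two segments will penalize all thresholds outside $\mathcal B$. For $n=1$ let $t^0=30$, and for $n=2$ let $t^0=0$. In *test $n$*, all rates equal $a$ before time $t^0+20$, except that $\alpha_n=s_n^*/18$ on $[t^0,t^0+20)$. The light pattern anchored at 18 follows.

**Lemma 3.** *Start test $n$ from a ready state, with any $\mathbf s\in\mathcal S$. The light settles with an offset $\varphi_n\in[-10,12]$, and a test of length $T'$ costs $T'\Psi(\varphi_n)+O(1)$. If $|\delta_n|\le1/20$, then*

$$\varphi_n=18(\delta_n-az)/s_n^*\in[-1,1].$$

*Otherwise $\Psi(\varphi_n)\ge\Psi(0)+c_1$, where $c_1=20^{-2}/8000$.*

**Proof.** In test 1, the initial GREEN phase lasts 30 and empties road 1. So in both tests, at time $t^0$ road $n$ has been RED for a time $z$ and holds $az$. The other road holds less than 1 and is empty by time $t^0+2$.

Let $t^0+\theta$ be the next switching time, and put $\theta^\circ=18(s_n-az)/s_n^*$. If $\theta^\circ\le20$, then $\theta=\max\{10-z,\theta^\circ\}$. Otherwise $\theta\in[20,30]$.

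At this switch road $n$ holds at most 11. The other road then collects less than 1, so the next phase lasts 30 and empties road $n$. The light therefore settles within a bounded time, with $\varphi_n=\theta-18$.

If $|\delta_n|\le1/20$, then $\theta=\theta^\circ$. Otherwise $|\varphi_n|\ge\min\{2,\,2|\delta_n-az|\}\ge1/20$, because $az\le1/50$, and Lemma 2(ii) applies. $\blacksquare$

### 3.3 Program Segments

Call a map of $[-1,1]$ into itself *elementary* if it is piecewise linear and 3-Lipschitz. Let

$$K=\lfloor\log_3(1/(6a))\rfloor\ge2 .$$

The next lemma shows that the intersection can execute $K$ elementary maps every two light cycles.

**Lemma 4.** *Let $m\ge1$, let $g$ be a composition of at most $mK$ elementary maps, and let $\psi\in\mathbb R$. There is a segment with piecewise constant rates in $[a,1/2]$ such that, for every $\mathbf s\in\mathcal B$ and every ready initial state, the light settles by time $72m+130$ with offset*

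$$\varphi=g(9\delta_1)+\psi .$$

*If the segment has length $T'\ge72m+130$, its cost is*

$$72m\,R(\mathbf s)+(T'-72m)\,\Psi(\varphi)+O(1).\tag{2}$$

*Here $R:\mathcal B\to[0,60]$ is $O(1)$-Lipschitz and does not depend on $g$, $m$ or $\psi$.*

**Proof.** 1. *Rescaling.* Write $g=g_m\circ\dots\circ g_1$, where each $g_i$ is $1/(6a)$-Lipschitz. Put $w_0=1$, and for $1\le i\le m$ put

$$w_i=2^{i-m},\qquad F_i(u)=w_i\,g_i([u/w_{i-1}]).$$

Each $F_i$ is $1/(3a)$-Lipschitz, $|F_i|\le w_i$, and $F_m\circ\dots\circ F_1=g$.

2. *The traffic.* Let $M=2m+2$ and $r_j=27+36j$ for $0\le j\le M$. Let $\kappa_j=3a$ for even $j\ge2$, and $\kappa_j=1$ otherwise. Define $W_0=W_M=0$, $\;W_1(u)=(3a-1)u$, and

$$W_{2i}(u)=-3aF_i(u),\qquad W_{2i+1}(u)=-u\qquad(1\le i\le m).$$

For $|u|\le1$ set

$$p_j(u)=\frac{W_j(u)-\kappa_ju}{9},\qquad q_j(u)=\frac{(\kappa_j-1)u}{3}.$$

Extend these functions continuously, so that they vanish for $|u|\ge4$ and are linear on $[-4,-1]$ and $[1,4]$. Up to time $r_M+1$, the cumulative arrivals are

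$$A_1(t)=\frac t3+\sum_jp_j(t-r_j),\qquad A_2(t)=\frac t3+\sum_jq_j(t-r_j).$$

The light pattern anchored at $r_M-\psi$ follows.

For $|u|<1$ we have $p_j'\in[-2/9,1/8]$ and $1/3+q_j'\in\{a,1/3\}$. For $1<|u|<4$, both slopes are at most $1/9$ in absolute value. All rates thus lie in $[a,1/2]$.

3. *A recursion.* Define $u_0=3\delta_2-3az$ and

$$\kappa_{j+1}u_{j+1}=W_j(u_j)+9\delta_1.\tag{3}$$

Then $u_1=u_2=9\delta_1$, and for $1\le i\le m$,

$$u_{2i+1}=9\delta_1-3aF_i(u_{2i}),\qquad u_{2i+2}=F_i(u_{2i}).$$

The term $9\delta_1$ cancels over each such pair of steps, and $u_M=g(9\delta_1)$. We also have $|u_j|\le1$ for all $j$, and $|u_j|\le1/2$ whenever $\kappa_j=1$. Consequently $|p_j(u_j)|\le1/9$.

4. *The switching times.* We claim that road 1 turns RED at the times $t_j=r_j+u_j$, with $x(t_j)=(0,s_2)$.

Initially $x_2(t)=az+t/3$, which reaches $s_2$ at $t_0$. Road 1 is then empty and has been GREEN for between 26 and 30 time units. This proves the claim for $j=0$.

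Assume the claim for some $j<M$, and put

$$G=3s_1+3p_j(u_j)\in[11.5,\,12.5].$$

The time $t_j+G$ is more than 4 away from every $r_i$, so $A_1(t_j+G)-A_1(t_j)=s_1$. During $(t_j,t_j+G]$, queue 2 is below $s_2$. It does not empty, since it falls by

$$2G/3+q_j(u_j)\le26/3<s_2 .$$

By (1), the light switches at $t_j+G$, and exactly $G$ units have left road 2.

Queue 2 returns to $s_2$ at the unique $t$ with $A_2(t)-A_2(t_j)=G$. This time is $t_{j+1}$, since (3) gives

$$3\big(A_2(t_{j+1})-A_2(t_j)\big)=36+\kappa_{j+1}u_{j+1}-\kappa_ju_j=9s_1+9p_j(u_j)=3G .$$

By then road 1 has been GREEN for $36+u_{j+1}-u_j-G\in[21.5,\,26.5]$ time units, and it emptied within $2s_1<9$ of them. So the light switches at $t_{j+1}$, which proves the claim.

In the 30 time units after $t_M$, road 1 collects at most $1+30\beta<s_1$. This phase therefore lasts 30 and empties road 2. The light settles at time $t_M+30\le72m+130$, with offset $u_M+\psi$.

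5. *The cost.* The interval $[t_{2i},t_{2i+2}]$ starts from $(0,s_2)$ and contains five switching times, including its endpoints. By the reflection formula, its cost is an $O(1)$-Lipschitz function of these times, of $s_2$, and of $(A_1,A_2)$ in the supremum norm.

Let $2\le i\le m-1$. If $F_{i-1}=F_i=F_{i+1}=0$, the five times, measured from $r_{2i}$, are

$$0,\quad12+3\delta_1,\quad36+9\delta_1,\quad48+6\delta_1,\quad72 .$$

Define $72R(\mathbf s)$ as the cost in this case. It does not depend on $i$, and $R$ is $O(1)$-Lipschitz with values in $[0,60]$. For general $F_{i-1},F_i,F_{i+1}$, the switching times and $A_1$ differ from this case by $O(w_i)$, and $A_2$ is unchanged. The interval thus costs $72R(\mathbf s)+O(w_i)$.

Finally, $\sum_{i\ge1}w_i\le2$, and the rest of the time before the periodic regime has bounded length. This gives (2). $\blacksquare$

The derivative of (3) with respect to $u_j$ is

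$$\frac{\alpha_2(t_j)-1+\alpha_1(t_j)/\alpha_1(t_j+G)}{\alpha_2(t_{j+1})}.$$

It involves rates at event times only, which is the property that makes IPA convenient. The construction uses this property to choose the derivative freely, with either sign.

## 4. Complexity Results

All three lower bounds read digits of $s_1$ with the elementary map

$$\tau(v)=[1-3|v|].$$

Say that $v$ *encodes* $b\in\{\pm1\}^d$ if $b_k\tau^{k-1}(v)\in[1/6,1/2]$ for $k=1,\dots,d$. The map $\tau$ sends each of the intervals $\pm[1/6,1/2]$ onto $[-1/2,1/2]$. By backward induction, every $b$ is encoded by some $v$, and any such $v$ satisfies $|\tau^d(v)|\le1/2$.

Given an interval $I=[u^\circ-3^{-\ell},u^\circ+3^{-\ell}]\subseteq[-9/20,9/20]$, define for $\mathbf s\in\mathcal B$

$$v(\mathbf s)=[3^\ell(9\delta_1-u^\circ)],\qquad f_k(\mathbf s)=[9\,\tau^{k-1}(v(\mathbf s))],\tag{4}$$

and set $f_k=0$ outside $\mathcal B$. On $\mathcal B$, each of $\pm f_1,\dots,\pm f_d$ is obtained from $9\delta_1$ by at most $d+\ell+2$ elementary maps. If $v(\mathbf s)$ encodes $b$, then $f_k(\mathbf s)=b_k$ for all $k$.

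In the statements below, $c>0$ is a sufficiently small absolute constant and $C$ is a sufficiently large one.

### 4.1 Number of Sample Paths

**Theorem 1.** *If $0<a\le1/100$, $\;0<\varepsilon\le c$ and $T\ge C/\varepsilon$, then*

$$c\,\frac{T\log(1/a)}{\varepsilon^2}\ \le\ N^*(\varepsilon,T,a)\ \le\ C\,\frac{T\log(1/a)}{\varepsilon^2}.$$

*For the same $\varepsilon$ and $T$, we have $N^*(\varepsilon,T,0)=\infty$.*

**Proof.** 1. *Upper bound.* By Lemma 1, there is a grid $\mathcal G\subset\mathcal S$ with

$$\log|\mathcal G|=O(T\log(1/a)+\log(1/\varepsilon))=O(T\log(1/a))$$

that contains an $\varepsilon/2$-optimal point for every distribution. Choose the grid point with least empirical cost. Since $0\le L\le60$, Hoeffding's maximal inequality bounds the expected excess cost by

$$\varepsilon/2+120\sqrt{\log(2|\mathcal G|)/(2N)} .$$

2. *Choice of the interval.* For the lower bound, set

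$$m=\lfloor T/144\rfloor,\quad\lambda=72m/T\le1/2,\quad d=\lfloor mK/2\rfloor,\quad\ell=\lceil\log_3T\rceil .$$

As $T$ is large, $d+\ell+2\le mK$. Define the constant $\mu\in(0,1)$ by $60\mu=(1-\mu)c_1/2$, and put

$$\bar\Psi=\frac{\Psi(-11)+\Psi(-9)}2,\qquad\Delta=\frac{\Psi(-11)-\Psi(-9)}2\ge\frac1{200}.$$

With $\varphi_1,\varphi_2$ the offsets of Lemma 3 for $z=0$, define on $\mathcal B$

$$V(\mathbf s)=(1-\mu)\frac{\Psi(\varphi_1)+\Psi(\varphi_2)}2+\mu\big(\lambda R(\mathbf s)+(1-\lambda)\bar\Psi\big).$$

This function is $O(1)$-Lipschitz. Let $\mathbf s^\circ$ minimize it, and choose $I$ in (4) to contain $9(s_1^\circ-4)$.

3. *The distributions.* Let $0<\gamma\le1/2$ and $b\in\{\pm1\}^d$. Under $P_b$, the trace is a single segment of length $T$:

- With probability $1-\mu$, it is test 1 or test 2, chosen uniformly.
- With probability $\mu$, draw $k$ uniformly from $\{1,\dots,d\}$ and a sign $y$ with mean $\gamma b_k$. Use the program segment with offset $yf_k(\mathbf s)-10$.

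Let $J_b$ be the corresponding metric, and put $\nu=\mu(1-\lambda)\Delta\ge\mu/400$.

4. *The excess cost.* By concavity, $\Psi(\xi-10)\ge\bar\Psi-\Delta\xi$ for $|\xi|\le1$, with equality at $\xi=\pm1$. Lemmas 3 and 4 therefore give, on $\mathcal B$,

$$J_b(\mathbf s)\ge V(\mathbf s^\circ)-\frac{\nu\gamma}{d}\sum_kb_kf_k(\mathbf s)-O(1/T).\tag{5}$$

Outside $\mathcal B$, the tests alone contribute, up to $O(1/T)$, at least

$$(1-\mu)(\Psi(0)+c_1/2)=(1-\mu)\Psi(0)+60\mu\ge V(\mathbf s^*)\ge V(\mathbf s^\circ).$$

So (5) holds on all of $\mathcal S$.

Now take $s_2=s_2^\circ$, and take $s_1$ such that $v(\mathbf s)$ encodes $b$. This point is within $O(1/T)$ of $\mathbf s^\circ$, and its cost is $V(\mathbf s^\circ)-\nu\gamma+O(1/T)$. Hence, for all $\mathbf s\in\mathcal S$,

$$J_b(\mathbf s)-\min J_b\ge\frac{\nu\gamma}{d}\sum_k\big(1-b_kf_k(\mathbf s)\big)-O(1/T).\tag{6}$$

5. *Averaging over $b$.* We use Assouad's argument (Tsybakov, 2009). Let $b$ be uniform. Even if $k$ and $y$ are revealed, reversing one coordinate of $b$ changes the law of one observation by Kullback–Leibler divergence

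$$\frac\mu d\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}{d}.$$

If $N\le d/(6\gamma^2)$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$. Since $|f_k|\le1$, this gives $E[b_kf_k(\hat{\mathbf s})]\le1/2$ for every $k$.

Take $\gamma=4\varepsilon/\nu$, which is at most $1/2$ for $\varepsilon\le c$. By (6), for some $b$ the expected excess cost is at least $2\varepsilon-O(1/T)>\varepsilon$. Thus $N^*>d\nu^2/(96\varepsilon^2)$, and $d$ is of order $T\log(1/a)$.

Finally, $\Omega_a\subset\Omega_0$, so letting $a\to0$ proves the last assertion. $\blacksquare$

Comparing step 1 with the lower bound also limits brute-force search. In the range of Theorem 1, a grid that contains an $\varepsilon/2$-optimal point for every distribution must have $\exp(\Omega(T\log(1/a)))$ points.

The linear growth comes from the feedback. For a static controller with GREEN lengths in $[10,30]$, the $j$th switching time is $j$-Lipschitz in those lengths. Step 3 of Lemma 1 then makes $L$ an $O(T^2)$-Lipschitz function. So $O(\log(T/\varepsilon)/\varepsilon^2)$ traces suffice whenever the static cost is bounded by a constant.

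Theorem 1 concerns small additive errors. With fewer traces, the relative error has the largest order that Lemma 1 permits.

**Theorem 2.** *Let $0<a\le c$, $\;T\ge C/a$ and $N\le c\,aT\log(1/a)$. For every method there is a distribution on $\Omega_a$ with*

$$E[J(\hat{\mathbf s})]\ge\frac ca\,\min_{\mathcal S}J .$$

**Proof.** Take $m=\lceil aT\rceil$, $\;d=\lfloor mK/2\rfloor$, $\;\ell=K$ and $u^\circ=0$. Then $d+\ell+2\le mK$, $\;3^{-\ell}\le18a$, and $72m/T\le144a\le1/2$. Under $P_b$, each test has probability $1/4$. For each $k$, the program segment with offset $b_kf_k(\mathbf s)-1$ has probability $1/(2d)$.

If $s_2=9$ and $v(\mathbf s)$ encodes $b$, the program offsets vanish and the test offsets are $O(a)$. Lemmas 2–4 give $\min J_b=O(a)$.

On the other hand, every $\mathbf s\in\mathcal S$ satisfies

$$J_b(\mathbf s)\ge\frac{c_1}{4d}\sum_k\big(1-b_kf_k(\mathbf s)\big)^2-O(1/T).$$

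On $\mathcal B$ this follows from (2) and Lemma 2(ii). Outside $\mathcal B$ it follows from Lemma 3.

Let $b$ be uniform, and reveal the sampled indices to the method. Since $N\le d/2$, at least half of the indices are never sampled. For each of these, $b_k$ is a fair sign given the data, so $(1-b_kf_k(\hat{\mathbf s}))^2$ has conditional mean at least 1. Hence $E[J_b(\hat{\mathbf s})]\ge c_1/8-O(a)$ for some $b$. $\blacksquare$

### 4.2 Computation for a Known Trace

We use the following consequence of a theorem of Håstad (2001). For CNF formulas with three distinct variables per clause, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least one tenth of the clauses.

**Theorem 3.** *Fix a rational $a\in(0,c]$. Given $T$ and one piecewise constant trace in $\Omega_a$ with rational data, it is NP-hard to find a rational $\mathbf s\in\mathcal S$ with*

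$$L(\mathbf s)\le\frac ca\,\min_{\mathcal S}L .$$

*If $a$ is part of the input, the same holds with the factor $T^{1-\eta}$, for every fixed $\eta\in(0,1)$.*

**Proof.** 1. *The maps.* Take a formula with $d$ variables and $h$ clauses, and identify truth values with $\pm1$. Use (4) with $u^\circ=0$ and $\ell=K$, and write $v_k=\tau^k(v(\mathbf s))$. For a clause $\Gamma$, set $v_0^\Gamma=v_0$ and

$$v_k^\Gamma=\begin{cases}[1-3\vartheta_kv_{k-1}^\Gamma]&\text{if variable }k\text{ occurs in }\Gamma,\\ \tau(v_{k-1}^\Gamma)&\text{otherwise,}\end{cases}$$

where $\vartheta_k$ is the value of variable $k$ that falsifies its literal in $\Gamma$. All these maps are elementary and send $\{\pm1\}$ into itself.

Let $\chi(v)=(2|v|-1)^+$. To each clause we assign two program segments, with $\psi=0$ and offsets

$$\chi(v_d)\qquad\text{and}\qquad1-\chi(v_d^\Gamma).\tag{7}$$

In Lemma 4 we take $m=K+d+1$ and let each $g_i$ be a single elementary map.

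2. *The trace.* Put $U=m/a$. Concatenate tests 1 and 2, each of length between $hU$ and $hU+60$, and then the $2h$ program segments, each of length between $U$ and $U+60$. Choose each length congruent to $e+31$ modulo 60, where $e$ is the anchor of the segment. Then $4hU\le T\le5hU$, and the trace is computable in time polynomial in $d$, $h$ and $1/a$.

If $\mathbf s\in\mathcal B$, all offsets lie in $[-1,1]$, so every segment starts from a ready state.

3. *Satisfiable formulas.* Let $s_2=9$, and let $v(\mathbf s)$ encode a satisfying assignment. Then $\chi(v_d)=0$. For each clause, the sequences $(v_k^\Gamma)$ and $(v_k)$ agree until the first variable $k$ whose literal is true. There $v_k^\Gamma=[1+3|v_{k-1}|]=1$, and so $|v_d^\Gamma|=1$.

All offsets (7) therefore vanish, and the test offsets are $O(a)$. By Lemmas 2–4,

$$\min L=O(a+m/U)=O(a).$$

4. *Formulas far from satisfiable.* Suppose that every assignment falsifies at least $h/10$ clauses.

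If $\mathbf s\notin\mathcal B$, the first test $n$ with $|\delta_n|>1/20$ starts from a ready state. It costs at least $c_1hU-O(1)$.

If $\mathbf s\in\mathcal B$, assign to variable $k$ the sign of $v_{k-1}$, taking $+1$ at zero. For a clause falsified by this assignment, $\vartheta_kv_{k-1}=|v_{k-1}|$ at each of its variables, so $v_d^\Gamma=v_d$. Its two offsets (7) then sum to 1, and their squares sum to at least $1/2$. Since $72m\le U/2$, its two segments together cost at least $U/32000-O(1)$.

In both cases $L(\mathbf s)$ is at least a positive absolute constant, because $T\le5hU$ and $U\ge1/a$ is large.

5. *Deciding the formula.* For rational $\mathbf s$, event-by-event simulation evaluates $L(\mathbf s)$ exactly in polynomial time. Indeed, there are polynomially many events, and each applies an affine update whose coefficients have polynomial size. By steps 3 and 4, for small enough $c$ a $(c/a)$-approximate minimizer distinguishes the two kinds of formula.

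For the last assertion, take $a=(dh)^{-r}$ with a fixed integer $r>2/\eta$. For large formulas $T\le a^{-1-2/r}$, and hence $T^{1-\eta}\le c/a$. $\blacksquare$

## 5. Conclusion

For the single fluid intersection of Section 2, with small $a$ and $\varepsilon$ and long horizons, model-free threshold tuning has sample complexity of exact order $T\log(1/a)/\varepsilon^2$. Unless P = NP, the best approximation factor attainable in polynomial time is of order $1/a$, which any thresholds attain. No refinement of the IPA estimator or of its step sizes can improve these orders.

These are worst-case statements about real-valued thresholds with fixed GREEN limits, and we have not optimized the constants. The hard traces are nonstationary and finely timed, so the results are compatible with the good performance reported for Poisson traffic. They show that a stronger guarantee of global near-optimality must use assumptions on the traffic beyond bounded, piecewise continuous rates. Whether stationarity and mixing are enough, and whether the lower bounds persist when the GREEN limits are tuned as well, remain open.

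## References

Bartlett, P.L., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10.

Chase, C., Serrano, J., and Ramadge, P.J. (1993). Periodicity and chaos from switched flow systems: contrasting examples of discretely controlled continuous systems. *IEEE Transactions on Automatic Control*, 38.

Chen, Y. and Cassandras, C.G. (2024). Scalable adaptive traffic light control over a traffic network including turns, transit delays, and blocking. arXiv:2404.17479.

Fleck, J.L. and Cassandras, C.G. (2014). Infinitesimal perturbation analysis for quasi-dynamic traffic light controllers. arXiv:1402.6721.

Fleck, J.L., Cassandras, C.G., and Geng, Y. (2016). Adaptive quasi-dynamic traffic light control. *IEEE Transactions on Control Systems Technology*, 24.

Geng, Y. and Cassandras, C.G. (2013). Quasi-dynamic traffic light control for a single intersection. arXiv:1308.0864.

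Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48.

Koiran, P. and Sontag, E.D. (1998). Vapnik–Chervonenkis dimension of recurrent neural networks. *Discrete Applied Mathematics*, 86.

Ng, A.Y. and Jordan, M.I. (2000). PEGASUS: a policy search method for large MDPs and POMDPs. *Proceedings of UAI*.

Panayiotou, C.G., Howell, W.C., and Fu, M.C. (2005). On-line traffic light control through gradient estimation using stochastic fluid models. *Proceedings of the IFAC World Congress*.

Papadimitriou, C.H. and Tsitsiklis, J.N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24.

Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Xie, Y., Ma, W., and Xin, L. (2024). VC theory for inventory policies. arXiv:2404.11509, revised 2026.
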